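# When one weight suffices: generic local solutions in semivectorial bilevel programming and an application in optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract** An optimistic bilevel program whose follower has $k$ convex objectives is commonly treated by forming a weighted sum and handing the weights to the leader. Dempe and Mehlitz showed that this can create artificial local solutions and that, under a closedness assumption, local optimality carries back if it holds for *all* associated weights. We study when *one* weight is enough after a generic linear perturbation of the objectives. The decision spaces are separable Banach spaces and the data are merely continuous. We assume that the follower's space is reflexive or that the follower's feasible set is lower semicontinuous in the parameter. Generically, every local solution of the scalarized problem has a unique weight or is a sharp efficient point of the follower. For smooth lower level objectives on a fixed closed convex subset of a Hilbert space, we characterise the sets for which artificial solutions are always generically absent. In $\mathbb R^m$, these are the sets whose normal cones at relative boundary points have dimension at most $m-k+1$. For a class of bilevel optimal control problems with a controllable follower and surjective affine terminal constraints, one weight suffices for almost all linear perturbations of the terminal costs.

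**Keywords** Bilevel Programming · Multiobjective Optimization · Scalarization · Generic Properties · Optimization in Banach Spaces · Optimal Control

## 1 Introduction and notation

The subject of this article is the optimistic semivectorial bilevel program

$$F(x,y)\to\min_{x,y},\qquad G(x)\in-K_u,\qquad y\in\Psi_{we}(x),\tag{1}$$

in which $\Psi_{we}(x)$ is the set of weakly efficient points of

$$f(x,y)\to\min_y,\qquad y\in\Gamma(x):=\{y\in Y\mid g(x,y)\in-K_l\}.\tag{2}$$

Thus $y\in\Gamma(x)$ belongs to $\Psi_{we}(x)$ if no point of $\Gamma(x)$ is strictly better in all components $f_1,\dots,f_k$ of $f$. We work under the following standing assumptions:

- $X$ and $Y\neq\{0\}$ are separable real Banach spaces, and $k\ge2$;
- $F\colon X\times Y\to\mathbb R$, $f\colon X\times Y\to\mathbb R^k$, $G\colon X\to Z_u$ and $g\colon X\times Y\to Z_l$ are continuous, and $K_u$, $K_l$ are non-empty closed convex cones in the Banach spaces $Z_u$, $Z_l$;
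- each $f_i(x,\cdot)$ is convex, and $g(x,\cdot)$ is $K_l$-convex;
- $Y$ is reflexive, or $\Gamma$ is lower semicontinuous on its domain.

Let $\mathbb S:=\{z\in\mathbb R^k\mid z\ge0,\ \sum_iz_i=1\}$, and let $\Psi(x,z)$ be the set of minimizers of $z^\top f(x,\cdot)$ on $\Gamma(x)$. The weights associated with $(x,y)$ form the compact convex set $\Theta(x,y):=\{z\in\mathbb S\mid y\in\Psi(x,z)\}$. It is non-empty exactly when $y\in\Psi_{we}(x)$ (cf. [7, Lemma 2.1]). This suggests the scalarized problem

$$F(x,y)\to\min_{x,y,z},\qquad G(x)\in-K_u,\qquad z\in\mathbb S,\qquad y\in\Psi(x,z).\tag{3}$$

We call a local optimal solution $(\hat x,\hat y,\hat z)$ of (3) *artificial* if $(\hat x,\hat y)$ is not locally optimal for (1).

Local equivalence of (1) and (3) was asserted in [6] and disproved by Dempe and Mehlitz [7], see also [8]. Their Theorem 2.1 in [7] says that global solutions correspond, and that local solutions of (1) yield local solutions of (3). Conversely, a feasible point $(\hat x,\hat y)$ of (1) is locally optimal if $\Psi$ is closed at all points of $\{\hat x\}\times\mathbb S$ and $(\hat x,\hat y,z)$ is locally optimal for (3) for **every** $z\in\Theta(\hat x,\hat y)$. Benko and Mehlitz [1] placed this in a general theory of implicit variables. For lower level Lagrange multipliers, the analogous test reduces to the vertices of the multiplier set under a constant rank condition [4, 5]. A local method applied to (3), however, delivers only one weight.

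Our aim is to remove the quantifier "for every $z$". We perturb the objectives by linear terms, in the tradition of [17], and leave all constraints unchanged. Theorem 2.1 shows that, for generic perturbations and under the closedness assumption of [7], one weight suffices except possibly at sharp efficient points of a special kind. For smooth $f$ and lower semicontinuous $\Gamma$, this gives full local equivalence for generic perturbations in several standard situations (Corollary 2.1). For a fixed feasible set in a Hilbert space, Theorem 2.2 gives a necessary and sufficient geometric condition.

The closest generic result known to us is due to Bouza Allende and Still [3]. They study the KKT-reformulation of smooth, finite-dimensional, scalar bilevel programs and separate local minimizers with a unique multiplier from degenerate ones. Our alternative is of a similar type. Generic linear perturbations of smooth strongly convex multiobjective problems without a leader are treated in [10]. Both works use transversality, which is not available for our data. Furthermore, lower level degeneracy cannot in general be perturbed away at all parameters simultaneously (cf. [11] and Example 2.1). Our proof rests instead on an invariance: the weighted problem sees the $k$ perturbations only through their weighted sum.

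The remainder of this section fixes notation and recalls some descriptive set theory. Section 2 contains the main results. In Section 3 we apply them to the optimal control problem of [7].

We write $\langle\cdot,\cdot\rangle$ for dual pairings, $\mathbb B$ for closed unit balls, $\mathcal N_\Omega(y)$ for the normal cone of convex analysis, $\partial_y$ for the partial convex subdifferential, and $L^\perp$ for the annihilator of $L$. Products carry the maximum norm, and $|\cdot|$ is the Euclidean norm. We often abbreviate $q=(x,y)$. The mapping $f$ is called *smooth* if its partial Fréchet derivative $f'_y$ exists and is continuous on $X\times Y$.

Lower semicontinuity of $\Gamma$ at $\hat x$ is understood relative to $\operatorname{dom}\Gamma$: if $x_\nu\to\hat x$ in $\operatorname{dom}\Gamma$, then each $y'\in\Gamma(\hat x)$ is a limit of points $y'_\nu\in\Gamma(x_\nu)$. The mapping $\Psi$ is *closed* at $(\hat x,z)$ if $(x_\nu,z_\nu,y_\nu)\to(\hat x,z,y)$ and $y_\nu\in\Psi(x_\nu,z_\nu)$ imply $y\in\Psi(\hat x,z)$. Lower semicontinuity of $\Gamma$ at $\hat x$ implies this for every $z$, by passing to the limit in $z_\nu^\top f(x_\nu,y_\nu)\le z_\nu^\top f(x_\nu,y'_\nu)$.

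Perturbations are taken from fixed closed separable subspaces $\mathcal B\subseteq(X\times Y)^*$ and $\mathcal C\subseteq Y^*$ which are norming. For $\mathcal C$ this means $\|y\|=\sup\{\langle y,w\rangle\mid w\in\mathcal C\cap\mathbb B\}$ for all $y$, and likewise for $\mathcal B$. Such subspaces exist by the Hahn–Banach theorem. If the dual spaces are separable, one may take the full duals.

A statement holds for **generic** $(b,c)\in\mathcal B\times\mathcal C^k$ if the set where it fails is meagre and, when $X$ and $Y$ are finite-dimensional, also has Lebesgue measure zero. We treat both notions together. Either *small* means meagre and *measurable* means having the Baire property, or, in finite dimensions, these words refer to Lebesgue measure. In both readings, smallness is preserved by countable unions and linear homeomorphisms, and every small set lies in a small Borel set.

**Lemma 1.1** (cf. [13, Sections 8, 14 and 21]) *Let $E$ and $E'$ be separable Banach spaces.*

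1. *The class of analytic subsets of Polish spaces contains the Borel sets. It is stable under countable unions and intersections, finite products, and Borel images and preimages. Analytic subsets of $E$ are measurable.*
2. *A measurable function $E\to[-\infty,+\infty]$ coincides with a Borel function outside a small Borel set.*
3. *(Fubini, Kuratowski–Ulam) A measurable set $D\subseteq E\times E'$ is small if and only if its sections $D_e\subseteq E'$ are small for all $e$ outside a small subset of $E$.*

## 2 Generic relationship to the scalarized problem

For $b\in\mathcal B$ and $c=(c_1,\dots,c_k)\in\mathcal C^k$ put

$$F_b(q):=F(q)+\langle q,b\rangle,\qquad f_i^c(x,y):=f_i(x,y)+\langle y,c_i\rangle.$$

The resulting problems and mappings are denoted by $(1)_{b,c}$, $(3)_{b,c}$, $\Psi^c$ and $\Theta^c$. We also write $cz:=\sum_iz_ic_i$ and $c\oplus w:=(c_1+w,\dots,c_k+w)$. The invariance mentioned in Section 1 reads

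$$cz=c'z\quad\Longrightarrow\quad\Psi^c(x,z)=\Psi^{c'}(x,z).\tag{4}$$

We first observe that both levels have to be perturbed.

**Example 2.1** In both parts, $k=2$, $X=\mathbb R$, and $x$ is unconstrained.

1. Let $\Gamma\equiv Y=\mathbb R$, $f_1=(y-x)^2$, $f_2=(y+x)^2$ and $F=|x|-2|y|$. Then $\Psi(x,z)=\{(z_1-z_2)x\}$. At feasible points we have $F\ge|x|/2$ if $|z_1-z_2|\le1/4$, and $F=-|x|$ if $z=(1,0)$. Hence the origin, with weight $(\frac12,\frac12)$, is artificial for $c=0$ and all small $b$. Note also that for every $c$ the two objectives have a common minimizer at $x=(c_1-c_2)/4$. Thus no perturbation makes the weights unique on the whole feasible set.

2. Let $\Gamma\equiv\{y\in\mathbb R^2\mid y_2\ge0\}$, $f_1=\frac12|y-(x,1)|^2$, $f_2=\frac12|y+(x,1)|^2$ and $F=-y_2$. For small $c$, choose $\hat x$ so that $(\hat x,1)-c_1$ and $-(\hat x,1)-c_2$ have the same first coordinate. The weakly efficient set at $\hat x$ is a vertical segment whose lower end $\hat y$ has $\hat y_2=0$. All weights near $\hat z=(0,1)$ produce $y_2=0$. Hence $(\hat x,\hat y,\hat z)$ is artificial for $b=0$ and all small $c$. $\square$

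The following notions describe the points at which difficulties can remain.

**Definition 2.1** Let $q=(x,y)\in\operatorname{graph}\Gamma$.

1. The point $q$ is **sharp** for $f^c$ if there is $\kappa>0$ with
$$\max_i\big(f_i^c(x,y')-f_i^c(x,y)\big)\ge\kappa\|y'-y\|\qquad\text{for all }y'\in\Gamma(x).\tag{5}$$
2. The subspace $L(q)$ consists of all $e\in Y$ such that $\langle e,\cdot\rangle$ vanishes on $\mathcal N_{\Gamma(x)}(y)$ and is constant on each set $\partial_yf_i(q)$.
3. The point $q$ is **flat** if, near $q$, the graph of $\Gamma$ coincides with $\{(x',y')\mid\Lambda(x')y'=a(x')\}$. Here $Z$ is a Banach space, $a$ maps into $Z$, the bounded linear operators $\Lambda(x')\colon Y\to Z$ depend norm-continuously on $x'$, and $\Lambda(x)$ is surjective. We allow $Z=\{0\}$.

Sharpness is strict efficiency of order one in the sense of [12]. The space $L(q)$ is a version of the $\mathcal U$-space of [15], and it does not depend on $c$. If $f$ is smooth and $Y=\mathbb R^m$, then $\dim L(q)=m-\dim\mathcal N_{\Gamma(x)}(y)$.

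Let $\mathcal R$ be the set of all $(q,c)$ such that $\Theta^c(q)\neq\emptyset$ and $q$ is not sharp for $f^c$.

**Lemma 2.1** *The sets $\{(q,c,z)\mid z\in\Theta^c(q)\}$ and $\mathcal R$ are Borel. For each $q$, the section $\mathcal R_q\subseteq\mathcal C^k$ is small.*

*Proof* Let $\vartheta(\omega,y')$ stand either for $z^\top(f^c(x,y')-f^c(x,y))$ with $\omega=(q,c,z)$, or for $\max_i(f_i^c(x,y')-f_i^c(x,y))$ with $\omega=(q,c)$. In both cases $\vartheta$ is continuous, and it is convex in $y'$. We claim that

$$\Xi:=\{\omega\mid y\in\Gamma(x),\ \vartheta(\omega,y')\ge0\text{ for all }y'\in\Gamma(x)\}$$

is Borel. If $\Gamma$ is lower semicontinuous, then $\Xi$ is closed.

Suppose that $Y$ is reflexive. The function $\rho(x,y'):=\operatorname{dist}(g(x,y'),-K_l)$ is continuous, convex in $y'$, and zero exactly on $\operatorname{graph}\Gamma$. We have $\vartheta(\omega,\cdot)\ge0$ on $\Gamma(x)$ if and only if for each integer $r\ge1$ there is an integer $j\ge1$ with

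$$\vartheta(\omega,y')+j\rho(x,y')\ge-1/r\qquad\text{for all }y'\in r\mathbb B.\tag{6}$$

Sufficiency follows by letting $r\to\infty$. If, for some $r$, (6) fails for all $j$, then the sets $\{y'\in r\mathbb B\mid\vartheta+j\rho\le-1/r\}$ are non-empty, weakly compact and decreasing in $j$. A common point satisfies $\rho=0$ and $\vartheta<0$, which proves necessity. For fixed $r$ and $j$, condition (6) defines a closed set of $\omega$. The claim follows.

The first choice of $\vartheta$ gives the first assertion. The second shows that $\mathcal E:=\{(q,c)\mid\Theta^c(q)\ne\emptyset\}$ is Borel. For $q\in\operatorname{graph}\Gamma$, and with this second choice, put

$$W(q,c):=\{w\in\mathcal C\mid(q,c\oplus w)\in\mathcal E\}=\{w\in\mathcal C\mid\vartheta(q,c,y')+\langle y'-y,w\rangle\ge0\ \ \forall y'\in\Gamma(x)\}.$$

This set is closed and convex. Since $\mathcal C$ is norming, (5) is equivalent to $\mathcal C\cap\kappa\mathbb B\subseteq W(q,c)$. It suffices to test rational $\kappa$ and a countable dense subset of each ball. Hence $\mathcal R$ is Borel.

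Moreover, $c\oplus w\in\mathcal R_q$ holds exactly when $w$ is a boundary point of $W(q,c)$. The boundary of a closed convex set is small. Writing the elements of $\mathcal C^k$ as $(0,d_2,\dots,d_k)\oplus w$, we infer from Lemma 1.1(3) that $\mathcal R_q$ is small. For $q\notin\operatorname{graph}\Gamma$ it is empty. $\square$

Lemma 2.1 concerns a fixed point $q$, whereas local solutions move with $c$. To bridge this gap we use the doubling argument familiar from the search for complete multipartite subhypergraphs (cf. [9]).

**Lemma 2.2** *Let $D\subseteq\mathcal C^k$ be analytic and not small. Then there is $u\in D$ such that the set of all $u'\in\mathcal C^k$ with $\{u_1,u'_1\}\times\dots\times\{u_k,u'_k\}\subseteq D$ is not small.*

*Proof* For $j=0,\dots,k$ let $D^j$ be the analytic set of all $(u,u'_1,\dots,u'_j)$ with

$$\{u_1,u'_1\}\times\dots\times\{u_j,u'_j\}\times\{u_{j+1}\}\times\dots\times\{u_k\}\subseteq D.$$

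Then $D^0=D$. If all variables except $u_j$ and $u'_j$ are fixed, the section of $D^j$ is the Cartesian square of the corresponding section of $D^{j-1}$. By Lemma 1.1(3), the square of a non-small analytic set is not small. By the same statement, $D^j$ is therefore not small whenever $D^{j-1}$ is not small. So $D^k$ is not small, and it has a non-small section at some $u$. $\square$

We state the central step for a slightly more general leader, as needed in Section 3. Let $P$ be an analytic subset of a Polish space $\mathcal P$, let $\pi\colon\mathcal P\to X\times Y$ be continuous, and consider

$$F_b(\pi(p))\to\min_{p,z},\qquad p\in P,\qquad z\in\Theta^c(\pi(p)).\tag{7}$$

**Proposition 2.1** *For generic $(b,c)$, every local optimal solution $(\hat p,\hat z)$ of (7) has the following properties.*

1. *All feasible $(p,z)$ near $(\hat p,\hat z)$ with $\pi(p)\ne\pi(\hat p)$ satisfy $F_b(\pi(p))>F_b(\pi(\hat p))$.*
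2. *$\Theta^c(\pi(\hat p))=\{\hat z\}$, or $\pi(\hat p)$ is sharp for $f^c$.*

*For each such $(b,c)$, at most countably many points $\pi(\hat p)$ occur.*

*Proof* Choose a countable base of $\mathcal P\times\mathbb S$ consisting of sets $U=U_1\times U_2$ with $U_2$ convex. In Steps 1 to 3, $U$ is fixed.

*Step 1: measurability.* Let $V(b,c)\in[-\infty,+\infty]$ be the infimum of (7) under the additional constraint $(p,z)\in U$. By Lemma 2.1, each set $\{V<r\}$ is a projection of an analytic set. Thus $V$ is measurable, and it agrees with a Borel function outside a small Borel set $E_U$. (This device is standard in measurable selection theory, cf. [2].) Consequently,

$$\mathcal M:=\{(b,c,p,z)\mid(b,c)\notin E_U,\ (p,z)\in U\text{ is feasible for (7)},\ F_b(\pi(p))=V(b,c)\}$$

is analytic.

*Step 2: uniqueness of $\pi(p)$.* We use a classical monotonicity argument (see [14] for a related statement). For $\beta\in\mathcal B\setminus\{0\}$ put

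$$I_\beta(b,c):=\{\langle\pi(p),\beta\rangle\mid(b,c,p,z)\in\mathcal M\}.$$

The set $A_\beta$ of all $(b,c)$ for which $I_\beta(b,c)$ has at least two elements is analytic. Let $t<t'$, $\alpha\in I_\beta(b+t\beta,c)$ and $\alpha'\in I_\beta(b+t'\beta,c)$. Adding the two optimality inequalities gives $\alpha'\le\alpha$. So distinct points of $A_\beta$ on a line with direction $(\beta,0)$ give rise to disjoint non-empty open intervals. Each such line therefore meets $A_\beta$ in a countable set. Splitting $\mathcal B\times\mathcal C^k$ into this direction and a closed hyperplane, we see from Lemma 1.1(3) that $A_\beta$ is small.

Countably many $\beta\in\mathcal B$ separate the points of $X\times Y$. We enlarge $E_U$ to a small Borel set containing the corresponding sets $A_\beta$. Then $\mathcal M$ is still analytic, and for $(b,c,p,z)\in\mathcal M$ the point $q(b,c):=\pi(p)$ depends on $(b,c)$ only.

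*Step 3: two weights pin the minimizer down.* Let $\mu=(\mu^1,\dots,\mu^k)$ be a basis of $\mathbb R^k$ with rational entries. Let $D=D(U,\mu)$ be the analytic set of all $(b,c)$ for which there are $p,z^1,z^2$ with

$$(b,c,p,z^1),\ (b,c,p,z^2)\in\mathcal M,\qquad(\pi(p),c)\in\mathcal R,\qquad(\mu^j)^\top z^1<0<(\mu^j)^\top z^2\quad(j=1,\dots,k).\tag{8}$$

We show that every section $D_b$ is small, so that $D$ is small.

Introduce coordinates $u\in\mathcal C^k$ by $c_i=\sum_j\mu^j_iu_j$. This is a linear homeomorphism, and

$$cz=\sum_j\big((\mu^j)^\top z\big)u_j.$$

Suppose that $c,c'\in D_b$ differ only in the coordinate $u_j$, and take $p,z^1,z^2$ as in (8) for $c$. The segment $[z^1,z^2]$ contains a point $z$ with $(\mu^j)^\top z=0$. By convexity, $z\in U_2\cap\Theta^c(\pi(p))$. Since $cz=c'z$, (4) gives $z\in\Theta^{c'}(\pi(p))$, and so $V(b,c')\le V(b,c)$. Exchanging $c$ and $c'$ gives equality. Therefore $(b,c',p,z)\in\mathcal M$, and Step 2 yields $q(b,c')=q(b,c)$.

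Assume that $D_b$ is not small, and apply Lemma 2.2 in the coordinates $u$. Each resulting $u'$ is reached from $u$ inside $D_b$ by changing one coordinate at a time. Hence $q(b,\cdot)$ takes a single value $\bar q$ on a non-small subset of $D_b$. By (8), this subset lies in $\mathcal R_{\bar q}$. This contradicts Lemma 2.1.

*Step 4: conclusion.* Let $(b,c)$ avoid the countably many small sets $E_U$ and $D(U,\mu)$. Let $(\hat p,\hat z)$ be locally optimal, and choose a basic neighbourhood $U$ on which it is optimal. Step 2 gives assertion 1. It also gives countability, because $U$ determines $\pi(\hat p)$.

If the convex set $\Theta^c(\pi(\hat p))$ is not a singleton, it contains two distinct points $z^1,z^2\in U_2$. These are linearly independent, because they lie in $\mathbb S$. Hence the open set $\{\xi\in\mathbb R^k\mid\xi^\top z^1<0<\xi^\top z^2\}$ is non-empty and contains a rational basis $\mu$. Since $(b,c)\notin D(U,\mu)$, we obtain $(\pi(\hat p),c)\notin\mathcal R$. Thus $\pi(\hat p)$ is sharp. $\square$

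The next two lemmas hold for every $c$. The first restricts the geometry of sharp points.

**Lemma 2.3** *Let $q=(x,y)$ be sharp for $f^c$, and put $N:=\mathcal N_{\Gamma(x)}(y)$.*

1. *$\dim L(q)+\dim\Theta^c(q)\le k-1$.*
2. *If $f$ is smooth, then $N$ has an interior point relative to $L(q)^\perp$.*

*Proof* Fix $a_i\in\partial_yf_i^c(q)$. If $w\in Y^*$ and $\|w\|\le\kappa$, then (5) shows that $y$ is weakly efficient for the objectives $f_i^c(x,\cdot)-w$. Scalarization and the convex sum rule provide $z\in\mathbb S$ with

$$w\in\sum_iz_i\,\partial_yf_i^c(q)+N.\tag{9}$$

For $w=0$, (9) holds for every $z\in\Theta^c(q)$.

1. Define $J\colon L(q)\to\mathbb R^k$ by $Je:=(\langle e,a_i\rangle)_i$. By (9), $\langle e,w\rangle=z^\top Je$. If $Je=0$, then $e$ is annihilated by all $w\in\kappa\mathbb B$, so $J$ is injective. Taking $w=0$ shows that the range of $J$ is orthogonal to the linear span of $\Theta^c(q)$. This span has dimension $\dim\Theta^c(q)+1$.

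2. Put $\Delta:=\operatorname{conv}\{a_1,\dots,a_k\}$ and $\Sigma:=N-N$. By (9), $\kappa\mathbb B\subseteq\Delta+N$. The set $\Delta\cap\Sigma$ is bounded and lies in the span of finitely many linearly independent elements of $N$. A sufficiently large multiple $n^*$ of their sum therefore satisfies $n^*+(\Delta\cap\Sigma)\subseteq N$.

   Write $w\in\Sigma\cap\kappa\mathbb B$ as $w=a+n$ with $a\in\Delta$ and $n\in N$. Then $a\in\Sigma$, and hence $n^*+w\in N$. It follows that
   $$\Sigma\cap\kappa\mathbb B=(N-n^*)\cap\kappa\mathbb B.$$
   The right-hand side is weak\* closed. By the Krein–Šmulian theorem, $\Sigma$ is weak\* closed, so $\Sigma=L(q)^\perp$. Thus $n^*$ is the required point. $\square$

The second lemma lifts convergent sequences to the weights. Its case (b) is a stability argument for linear systems in the spirit of [16].

**Lemma 2.4** *Let $\hat z\in\Theta^c(\hat q)$, where $\hat q=(\hat x,\hat y)$. Assume one of the following:*

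*(a) $\Theta^c(\hat q)=\{\hat z\}$, and $\Psi^c$ is closed at all points of $\{\hat x\}\times\mathbb S$;*

*(b) $f$ is smooth, and $\hat q$ is flat and sharp for $f^c$.*

*Then for every sequence $q_\nu\to\hat q$ in $\operatorname{dom}\Theta^c$ there are $z_\nu\in\Theta^c(q_\nu)$ with $z_\nu\to\hat z$.*

*Proof* In case (a), choose $z_\nu\in\Theta^c(q_\nu)$ arbitrarily. By closedness, $\hat z$ is the only accumulation point of this sequence in the compact set $\mathbb S$.

In case (b), we have $\ker\Lambda(\hat x)\subseteq L(\hat q)$. By Lemma 2.3, this kernel has a finite basis $e_1,\dots,e_d$. It is therefore complemented, and $\Lambda(\hat x)$ has a bounded right inverse $R$. For $x$ near $\hat x$, put

$$\Pi_x:=I-R(\Lambda(x)R)^{-1}\Lambda(x).$$

This operator depends continuously on $x$, projects onto $\ker\Lambda(x)$, and vanishes on the range of $R$. Hence $\Pi_xe_1,\dots,\Pi_xe_d$ span $\ker\Lambda(x)$. For $q\in\operatorname{graph}\Gamma$ near $\hat q$ we obtain

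$$\Theta^c(q)=\{z\in\mathbb S\mid J(q)z=0\},\qquad J(q)_{ji}:=(f_i^c)'_y(q)[\Pi_xe_j],$$

with a continuous $d\times k$ matrix $J(q)$. If $d=0$, take $z_\nu=\hat z$ for large $\nu$.

If $d\ge1$, then (5) gives $\min_{|\xi|=1}\max_{z\in\mathbb S}\xi^\top J(\hat q)z>0$. By continuity and separation, there is $\delta>0$ such that $J(q)\mathbb S$ contains the Euclidean ball of radius $\delta$ for all $q$ near $\hat q$. Put $r_\nu:=J(q_\nu)\hat z$, so that $r_\nu\to0$. For large $\nu$, choose $z'_\nu\in\mathbb S$ with $|r_\nu|J(q_\nu)z'_\nu=-\delta r_\nu$. Then

$$z_\nu:=\frac{\delta\hat z+|r_\nu|z'_\nu}{\delta+|r_\nu|}$$

belongs to $\Theta^c(q_\nu)$ and converges to $\hat z$. $\square$

We can now state the main result.

**Theorem 2.1** *For generic $(b,c)$, the following holds at every local optimal solution $(\hat x,\hat y,\hat z)$ of $(3)_{b,c}$.*

1. *$\Theta^c(\hat x,\hat y)=\{\hat z\}$, or else $(\hat x,\hat y)$ is sharp for $f^c$ and $\dim L(\hat x,\hat y)\le k-2$.*
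2. *Let $\Psi^c$ be closed at all points of $\{\hat x\}\times\mathbb S$. Then $(\hat x,\hat y)$ is a strict local optimal solution of $(1)_{b,c}$ under each one of the following conditions:*
   - *(i) $\dim L(\hat x,\hat y)\ge k-1$;*
   - *(ii) $(\hat x,\hat y)$ is not sharp for $f^c$;*
   - *(iii) $f$ is smooth and $(\hat x,\hat y)$ is flat.*

*For each such $(b,c)$, at most countably many pairs $(\hat x,\hat y)$ occur.*

*Proof* Apply Proposition 2.1 with $\mathcal P=X\times Y$, $P=\{(x,y)\mid G(x)\in-K_u\}$ and $\pi$ the identity. Together with Lemma 2.3(1), this gives assertion 1 and countability.

For assertion 2, put $\hat q=(\hat x,\hat y)$. If the weight is unique, Lemma 2.4(a) applies. Otherwise assertion 1 excludes (i) and (ii), so (iii) holds and Lemma 2.4(b) applies. Let $q_\nu\to\hat q$ be feasible for $(1)_{b,c}$ with $q_\nu\ne\hat q$. In either case there are weights $z_\nu\to\hat z$ such that $(q_\nu,z_\nu)$ is feasible for $(3)_{b,c}$. Proposition 2.1(1) gives $F_b(q_\nu)>F_b(\hat q)$ for large $\nu$. $\square$

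The closedness assumption, which we inherit from [7], cannot be dropped even generically.

**Example 2.2** Let $x\ge0$, $\Gamma(x)=\{y\in\mathbb R^2\mid y_2\ge0,\ xy_1\ge0\}$, and

$$f_1=\tfrac12|y-(1,-2)|^2,\qquad f_2=\tfrac12|y-(-2,1)|^2,\qquad F=x+|y_1|-y_2.$$

The weakly efficient set is the projection onto $\Gamma(x)$ of the segment joining $(1,-2)-c_1$ and $(-2,1)-c_2$. For small $c$, this segment crosses both negative half-axes. Let $\hat z$ be the weight of the crossing with the $y_2$-axis. Nearby weights produce $y_2=0$, so $(0,0,\hat z)$ is locally optimal for $(3)_{b,c}$ if $b$ is small.

However, for small $t>0$ the points $x=t^2$, $y=(0,t)$ are feasible for $(1)_{b,c}$ and have negative value. Thus an artificial solution exists for all small $(b,c)$, although $\dim L(0,0)=1=k-1$. $\square$

For the following constraint systems, Theorem 2.1 leaves no exceptional points.

**Corollary 2.1** *Let $f$ be smooth and let $\Gamma$ be lower semicontinuous on its domain. Suppose that one of the following descriptions is valid for all $x\in\operatorname{dom}\Gamma$:*

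1. *$\Gamma$ is given by $\Lambda(x)y=a(x)$ with norm-continuous $\Lambda$ and surjective $\Lambda(x)$; this includes an unconstrained follower.*
2. *$\Gamma(x)$ is given by $l$ differentiable convex inequalities satisfying Slater's condition, and $\dim Y\ge k+l-1$.*
3. *$Y=L_r^m[0,T]$ with $1<r<\infty$, and $\Gamma(x)=\{y\mid y(t)\in\Omega(x,t)\text{ a.e.}\}$ has more than one element.*

*Then, for generic $(b,c)$, problem $(3)_{b,c}$ has no artificial local optimal solutions. In cases 2 and 3, the map $(x,y,z)\mapsto(x,y)$ is moreover a bijection between the local optimal solutions of $(3)_{b,c}$ and those of $(1)_{b,c}$.*

*Proof* All mappings $\Psi^c$ are closed. In case 1, every point of $\operatorname{graph}\Gamma$ is flat. In case 2, the normal cone is generated by at most $l$ gradients, so $\dim L(q)\ge k-1$.

In case 3, let $y\ne y'$ belong to $\Gamma(x)$. Choose sets $I_\nu\subseteq\{t\mid y(t)\ne y'(t)\}$ whose measures are positive and tend to zero. Then $y_\nu:=y+\chi_{I_\nu}(y'-y)$ lies in $\Gamma(x)\setminus\{y\}$ and converges to $y$. The derivatives $a_i:=(f_i^c)'_y(x,y)$ belong to $L^m_{r'}[0,T]$ with conjugate exponent $r'<\infty$. Hence

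$$|\langle y_\nu-y,a_i\rangle|\le\|\chi_{I_\nu}a_i\|\,\|y_\nu-y\|=o(\|y_\nu-y\|).$$

By Fréchet differentiability, (5) fails, so no point is sharp.

Theorem 2.1 now excludes artificial solutions and gives unique weights in cases 2 and 3. The map is onto because every local solution of $(1)_{b,c}$, with any associated weight, is one of $(3)_{b,c}$. $\square$

For a feasible set that does not depend on $x$, the obstruction can be described geometrically.

**Definition 2.2** Let $\Omega\subseteq Y$ be closed and convex, let $y\in\Omega$, and let $L\subseteq Y$ be the subspace annihilated by $N:=\mathcal N_\Omega(y)$. We call $y$ a **$k$-corner** of $\Omega$ if $\dim L\le k-2$, the cone $N$ has an interior point relative to $L^\perp$, and $N\ne L^\perp$.

In $\mathbb R^m$, the $k$-corners are the relative boundary points with $\dim\mathcal N_\Omega(y)\ge m-k+2$. For a polyhedron, they are the points of its proper faces of dimension at most $k-2$.

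**Theorem 2.2** *Let $\Omega\subseteq Y$ be non-empty, closed and convex, and let $\Gamma\equiv\Omega$.*

1. *If $\Omega$ has no $k$-corner, then for all data with smooth $f$ and for generic $(b,c)$, problem $(3)_{b,c}$ has no artificial local optimal solutions.*
2. *If $Y$ is a Hilbert space and $\Omega$ has a $k$-corner, then there are data with $X=\{0\}$, Lipschitz continuous $F$ and strongly convex quadratic $f_i$ such that $(3)_{b,c}$ has an artificial local optimal solution for all $(b,c)$ near zero.*

*Proof* 1. By Theorem 2.1, only sharp points $q=(x,y)$ with $\dim L(q)\le k-2$ need attention. Since $y$ is no $k$-corner, Lemma 2.3(2) gives $\mathcal N_\Omega(y)=L(q)^\perp$. Consequently, $\Omega\subseteq y+L(q)$, and no non-zero functional on the finite-dimensional space $L(q)$ supports $\Omega-y$ at zero. So $y$ is an interior point of $\Omega$ relative to $y+L(q)$. Hence $q$ is flat, with $\Lambda$ the quotient map $Y\to Y/L(q)$, and condition (iii) applies.

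2. Identify $Y^*$ with $Y$, let the corner be the origin, and take $N$ and $L$ from Definition 2.2. Let $\Pi$ be the orthogonal projection onto $L$, and put $\Pi':=I-\Pi$.

*The data.* The closed conic hull $\mathcal T$ of $\Omega$ is the polar cone of $N$. Therefore $\mathcal T=L\oplus(\mathcal T\cap L^\perp)$ and $\mathcal T\ne L$. Choose $e\in\mathcal T\cap L^\perp$ with $\|e\|=3$, and choose $n^*$ with $n^*+(L^\perp\cap4\mathbb B)\subseteq N$. Then

$$\langle\eta,n\rangle\le-3\|\Pi'\eta\|\qquad\text{for }\eta\in\mathcal T\text{ and }n\in L^\perp\text{ with }\|n-n^*\|\le1.\tag{10}$$

Put $Q:=(L\cap\mathbb B)\times[0,1]$, and define an affine map on $L\times\mathbb R$ by $r(t,s):=t+(1-s)n^*+se$. Enclose $Q$ in a simplex with $\dim L+2\le k$ vertices. Let $r_1,\dots,r_k$ be the values of $r$ at these vertices, and let $\zeta(t,s)\in\mathbb S$ be the barycentric coordinates of $(t,s)\in Q$, both padded with zeros. Then $\sum_i\zeta_i(t,s)r_i=r(t,s)$.

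As $\varepsilon\downarrow0$, the sets $\Omega/\varepsilon$ increase and their union is dense in $\mathcal T$. Hence, for each $\xi\in Y$,

$$\|\operatorname{proj}_{\Omega/\varepsilon}\xi-\operatorname{proj}_{\mathcal T}\xi\|^2\le\operatorname{dist}(\xi,\Omega/\varepsilon)^2-\operatorname{dist}(\xi,\mathcal T)^2\to0.$$

Projections are non-expansive, so the convergence is uniform on the compact set $r(Q)$. Fix $\varepsilon$ such that the two projections differ by at most $1/4$ on $r(Q)$. We set $X=\{0\}$, $G=0$ and

$$f_i(y):=\frac1{2\varepsilon}\|y\|^2-\langle y,r_i\rangle,\qquad F(y):=\|\Pi y\|-\|\Pi'y\|.$$

Let $\|b\|\le1/4$ and $\|c_i\|\le1/4$ for all $i$. The follower's unique response to the weight $z$ is $\varepsilon\eta(z)$, where

$$\eta(z):=\operatorname{proj}_{\Omega/\varepsilon}\xi(z),\qquad\xi(z):=\sum_iz_ir_i-cz.$$

Abbreviate $\eta(t,s):=\eta(\zeta(t,s))$. This point has distance at most $1/2$ from $\operatorname{proj}_{\mathcal T}r(t,s)$. The latter has $L$-component $t$, and it equals $t+e$ if $s=1$. Therefore

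$$\|\Pi\eta(t,s)-t\|\le\tfrac12,\qquad F(\eta(t,1))\le\tfrac32-\tfrac52=-1.\tag{11}$$

*A local solution of $(3)_{b,c}$.* The set

$$O:=\{z\in\mathbb S\mid\|\Pi\xi(z)\|<\tfrac32,\ \|\Pi'\xi(z)-n^*\|<1\}$$

is relatively open and contains all weights $\zeta(t,0)$. Since $0\in\Omega$, the projection inequality gives $\langle\eta(z),\xi(z)\rangle\ge0$. For $z\in O$, (10) then yields $0\le\frac32\|\Pi\eta(z)\|-3\|\Pi'\eta(z)\|$. Hence

$$\|\Pi'\eta(z)\|\le\tfrac12\|\Pi\eta(z)\|\quad\text{and}\quad F(\eta(z))\ge\tfrac13\|\eta(z)\|\qquad(z\in O).\tag{12}$$

By (11), the map $t\mapsto t-\Pi\eta(t,0)$ sends $L\cap\mathbb B$ into itself. Brouwer's theorem gives a fixed point $\hat t$. For $\hat z:=\zeta(\hat t,0)$ we have $\Pi\eta(\hat z)=0$, and so $\eta(\hat z)=0$ by (12). Since $F$ is positively homogeneous and $\|b\|\le1/4$, (12) also shows that $(y,z)=(0,\hat z)$ is locally optimal for $(3)_{b,c}$.

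*This solution is artificial.* For $\tau\in(0,1)$, apply Brouwer's theorem to the following self-map of $Q$:

$$(t,s)\mapsto\Big(t-\Pi\eta(t,s),\ \operatorname{proj}_{[0,1]}\big(s+F(\eta(t,s))+\tau\big)\Big).$$

At a fixed point, $\Pi\eta(t,s)=0$. The value $s=0$ is excluded by (12), and $s=1$ is excluded by (11). Hence $F(\eta(t,s))=-\tau$, which means $\|\eta(t,s)\|=\tau$. The point $y_\tau:=\varepsilon\eta(t,s)$ is weakly efficient, has norm $\varepsilon\tau$, and satisfies $F_b(y_\tau)\le-\frac34\varepsilon\tau<0$. Letting $\tau\downarrow0$ shows that the origin is not locally optimal for $(1)_{b,c}$. $\square$

Theorem 2.2 accounts for the counterexample in [7, Example 2.1], whose artificial solution lies at an endpoint, that is, a $2$-corner, of $\Omega=[0,1]$. It also shows that the bound in Corollary 2.1(2) is optimal for every $l\ge1$. Indeed, if $m\le k+l-2$, then the origin is a $k$-corner of $\{y\in\mathbb R^m\mid y_j\le0,\ j\le\min(l,m)\}$.

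## 3 A semivectorial bilevel optimal control problem

We turn to the problem studied in [7, Section 3]:

$$\begin{aligned}&F_0(x(T),y(T))\to\min_{x,u,y,v}\\&\dot x(t)=G_0(t,x(t),u(t))\ \text{ a.e.},\quad x(0)=x_0,\quad K(x(T))\le0,\quad H(x(T))=0,\\&(y,v)\text{ is weakly efficient for (14)},\end{aligned}\tag{13}$$

where the follower solves

$$\begin{aligned}&f(x(T),y(T))\to\min_{y,v}\\&\dot y(t)=Ay(t)+Bv(t)+Mu(t)\ \text{ a.e.},\quad y(0)=y_0,\quad h(x(T),y(T))=0.\end{aligned}\tag{14}$$

Our assumptions require less differentiability than those of [7]:

- $T>0$ is fixed, the states $x$ and $y$ lie in the Sobolev spaces $W_{1,1}^n[0,T]$ and $W_{1,1}^m[0,T]$, and the controls $u$ and $v$ are integrable with values in finite-dimensional spaces;
- $F_0$, $G_0$, $K$, $H$, $f$ and $h$ are continuous mappings between finite-dimensional spaces, and $f$ is smooth in the sense of Section 1;
- the functions $f_i(\xi,\cdot)$ are convex, and $h(\xi,\eta)=\Lambda(\xi)\eta-a(\xi)$ is affine in $\eta$;
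- $A$, $B$ and $M$ are constant matrices, and $[B\mid AB\mid\dots\mid A^{m-1}B]$ has rank $m$.

The *scalarized problem* has the additional variable $z\in\mathbb S$ and the lower level objective $z^\top f$. Its *KKT-reformulation* has a further variable $\lambda$ and replaces lower level optimality by the constraints of (14) together with

$$f'_y(x(T),y(T))^\top z+\Lambda(x(T))^\top\lambda=0.\tag{15}$$

As in [7], a *local $W_{1,1}$-minimizer* of any of these problems is a feasible point which is optimal among all feasible points that are close to it in $x$, $y$ and, if present, $z$ and $\lambda$. The controls need not be close.

If $\Lambda(\hat x(T))$ is surjective, then [7, Theorem 3.1] passes from the KKT-reformulation to (13), provided local optimality is known for every associated weight. We remove this proviso for generic terminal costs. Here $F_0$ and $f$ are perturbed as in Section 2, with $X=\mathbb R^n$ and $Y=\mathbb R^m$.

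**Theorem 3.1** *For all $(b,c)\in\mathbb R^{n+m}\times(\mathbb R^m)^k$ outside a meagre set of Lebesgue measure zero, the perturbed problems have the following property. Let $(\hat x,\hat u,\hat y,\hat v,\hat z)$ be a local $W_{1,1}$-minimizer of the scalarized problem, or let $(\hat x,\hat u,\hat y,\hat v,\hat z,\hat\lambda)$ be one of its KKT-reformulation. If $\Lambda(\hat x(T))$ is surjective, then $(\hat x,\hat u,\hat y,\hat v)$ is a local $W_{1,1}$-minimizer of (13).*

*Proof* Use Section 2 with $F=F_0$ and $\Gamma(\xi)=\{\eta\in\mathbb R^m\mid h(\xi,\eta)=0\}$. The standing assumptions hold because $\mathbb R^m$ is reflexive. Put

$$\mathcal P:=W_{1,1}^n[0,T]\times W_{1,1}^m[0,T],\qquad\pi(x,y):=(x(T),y(T)).$$

Convergence in $W_{1,1}$ implies uniform convergence, so $\pi$ is continuous. Consider the set of all $(x,u,y,v)$ satisfying both differential equations, both initial conditions, and the constraints involving $K$ and $H$. It is closed, as one sees by passing to subsequences along which derivatives and controls converge almost everywhere. Its projection $P\subseteq\mathcal P$ is therefore analytic.

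By the rank condition, the follower can reach every terminal state, whatever $u$ is. Hence a feasible pair $(y,v)$ of (14) is optimal for the weight $z$ if and only if $z\in\Theta^c(\pi(x,y))$. It is weakly efficient if and only if this set is non-empty. Thus local $W_{1,1}$-minimizers of the scalarized problem yield local optimal solutions of (7). We take $(b,c)$ as in Proposition 2.1.

Since $h$ is affine in $\eta$, solvability of (15), with $f^c$ in place of $f$, characterises lower level optimality of feasible pairs. Near $\hat x(T)$ the matrix $\Lambda(\xi)$ is surjective, so the multiplier is unique and equals $-(\Lambda\Lambda^\top)^{-1}\Lambda\,((f^c)'_y)^\top z$. It depends continuously on $(\pi(x,y),z)$. The case of the KKT-reformulation therefore reduces to that of the scalarized problem.

The point $\hat q:=\pi(\hat x,\hat y)$ is flat. Moreover, $\Gamma$ is lower semicontinuous at $\hat x(T)$. Indeed, for $\eta\in\Gamma(\hat x(T))$, the point

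$$\eta-\Lambda(\xi)^\top\big(\Lambda(\xi)\Lambda(\xi)^\top\big)^{-1}h(\xi,\eta)$$

lies in $\Gamma(\xi)$ and tends to $\eta$ as $\xi\to\hat x(T)$. By Proposition 2.1(2), one of the two cases of Lemma 2.4 applies at $\hat q$.

Now let $(x_\nu,u_\nu,y_\nu,v_\nu)$ be feasible for the perturbed problem (13), with $(x_\nu,y_\nu)\to(\hat x,\hat y)$. Lemma 2.4 provides weights $z_\nu\to\hat z$ which make these points feasible for the scalarized problem. Hence $F_b(\pi(x_\nu,y_\nu))\ge F_b(\hat q)$ for large $\nu$. $\square$

Our results concern generic perturbations, which may be chosen arbitrarily small. By Example 2.1, they can fail for a prescribed perturbation, and they do not assert that solutions exist. When $\Gamma$ depends on $x$, we have given only sufficient conditions for generic local equivalence. A characterisation as in Theorem 2.2 remains open in that case.

## References

1. Benko, M., Mehlitz, P.: On implicit variables in optimization theory. Journal of Nonsmooth Analysis and Optimization **2** (2021). arXiv:2008.08677
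2. Bertsekas, D.P., Shreve, S.E.: Stochastic Optimal Control: The Discrete Time Case. Academic Press, New York (1978)
3. Bouza Allende, G., Still, G.: Solving bilevel programs with the KKT-approach. Mathematical Programming **138**, 309–332 (2013)
4. Chaipunya, P., Thirumulanathan, D., Dutta, J.: KKT reformulations for single leader and multi-follower games. arXiv:2503.14962 (2025)
5. Dempe, S., Dutta, J.: Is bilevel programming a special case of a mathematical program with complementarity constraints? Mathematical Programming **131**, 37–48 (2012)
6. Dempe, S., Gadhi, N., Zemkoho, A.B.: New optimality conditions for the semivectorial bilevel optimization problem. Journal of Optimization Theory and Applications **157**(1), 54–74 (2013)
7. Dempe, S., Mehlitz, P.: A remark on semivectorial bilevel programming and an application in semivectorial bilevel optimal control. Preprint 2014-12, TU Bergakademie Freiberg (2014)
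8. Dempe, S., Mehlitz, P.: Semivectorial bilevel programming versus scalar bilevel programming. Optimization **69**(4), 657–679 (2020)
9. Erdős, P.: On extremal problems of graphs and generalized graphs. Israel Journal of Mathematics **2**, 183–190 (1964)
10. Ichiki, S.: A refined transversality theorem on linear perturbations and its applications. arXiv:2101.00854 (2021)
11. Jiang, X., He, C., Hong, M., Zhang, S.: On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem. arXiv:2605.14409 (2026)
12. Jiménez, B.: Strict efficiency in vector optimization. Journal of Mathematical Analysis and Applications **265**, 264–284 (2002)
13. Kechris, A.S.: Classical Descriptive Set Theory. Springer, New York (1995)
14. Klemenc, J., Scagliotti, A.: Trade-off invariance for weighted scalarizations in multi-objective optimization. arXiv:2606.24493 (2026)
15. Lemaréchal, C., Oustry, F., Sagastizábal, C.: The $\mathcal U$-Lagrangian of a convex function. Transactions of the American Mathematical Society **352**, 711–729 (2000)
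16. Robinson, S.M.: Stability theory for systems of inequalities, Part I: Linear systems. SIAM Journal on Numerical Analysis **12**, 754–769 (1975)
17. Spingarn, J.E., Rockafellar, R.T.: The generic nature of optimality conditions in nonlinear programming. Mathematics of Operations Research **4**, 425–430 (1979)
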